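\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\nrm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Top}{T_{\mathrm{op}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{The mesh need not matter: worst-case inter-update times in collocation-based event-triggered nonlinear model predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time between updates of an event-triggered predictive controller whose predictions come from direct collocation, with a residual tolerance $\eta$ on each mesh segment. For bounded Lipschitz dynamics, Faqir and Kerrigan gave a lower bound on this time. It requires the triggering threshold to exceed $\eta$ plus twice the measurement noise bound, and it tends to zero with the shortest segment. Under the same assumptions we give a larger bound, which on uniform meshes is the best possible in terms of the same data. For any fixed collocation scheme, we show that a positive bound valid on all meshes exists exactly when the threshold exceeds twice the noise bound. Our main estimate concerns inputs that are piecewise constant, are slope-limited, or enter the dynamics through a polynomial of sufficiently low degree. On every mesh, the guaranteed time then falls short of its worst-case value for exact predictions, when that value is finite, by $O(\eta^{r/(r+1)})$. The integer $r\geq1$ is given explicitly by the smoothness of the plant, the quadrature order and the input parametrization, and the exponent is optimal. For time-invariant plants with inputs of positive degree and no slope limit, we prove that the polynomial condition is necessary for the tolerance alone to control the prediction error.
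\end{abstract}

\section{Introduction}

An event-triggered predictive controller follows its current plan until the measured state has drifted too far from the predicted one. The processor and the network must be able to cope with the shortest possible inter-update time (IUT), so a lower bound on this time is needed before the controller is deployed. Analyses such as \cite{li,hashimoto} treat the prediction as an exact solution of the model and attribute all drift to disturbances. Measurement noise is a further obstacle, and can rule out a positive bound altogether \cite{borgers,scheres}.

A computed prediction is not exact. Direct collocation returns a piecewise polynomial, and the mesh is refined until the integrated residual of the differential equation on each segment is below a tolerance $\eta$ \cite{betts}. The works \cite{fk20,fk21} of Faqir and Kerrigan brought this tolerance into the analysis of triggering. Their main result \cite[Theorem~1]{fk21} is an offline bound on the IUT. It charges the whole tolerance to every segment, and counts segments as though each were as short as the shortest. Refining a single segment can therefore make the guarantee arbitrarily weak, and the mesh is usually chosen online. The bound is also void for thresholds below the tolerance.

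It is pointed out in \cite{fk21} that the bound is not tight and makes no use of the discretization scheme. Sharper estimates are given there, but they need the computed solution. Other work on residuals has addressed solver design \cite{nie,shi} and certificates of optimality \cite{zheng}. We are not aware of a later improvement of the offline bound.

We first keep the assumptions of \cite{fk21}, namely bounded dynamics that are Lipschitz in the state. We obtain a strictly larger bound from the same data, and show that it is the exact worst case on uniform meshes. We also show that positivity of the IUT needs neither a condition on the mesh nor a relation between threshold and tolerance.

Our main estimate removes the mesh from the bound while retaining the benefit of a small tolerance. Let the collocation nodes have quadrature order $q$ and let the inputs have degree $m$ on each segment. Set $r_*=\lfloor q/(\nu m+1)\rfloor$ if the dynamics are polynomial of degree $\nu$ in the input, $r_*=q$ if $m=0$, and $r_*=\lceil q/m\rceil$ if $m\geq1$ and the input slope is limited. Suppose that $1\leq r\leq r_*$ and that the derivatives of the dynamics of order below $r$ are Lipschitz. Then, on every mesh, the transcription error costs no more than an initial offset $\eta$ and an extra disturbance of order $\eta^{r/(r+1)}$. We show that this exponent is optimal for every node set and each input class. For time-invariant plants with $m\geq1$ and no slope limit, we determine exactly when a small tolerance guarantees a small prediction error.

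Several ingredients are classical. Exponents of the form $r/(r+1)$ are familiar from error-per-step control in initial value solvers, where $r$ is the order of the method \cite{higham,stuart}. Irregular inputs are known to limit the order of discretizations of control systems \cite{veliov,grune}, and our expansion is a variant of a Butcher series \cite{hairer}. What we add is the order that holds uniformly over all inputs the optimizer may select, explicit constants with no step size restriction, and matching statements about the IUT.

Section~\ref{sec:pre} describes the controller and the transcription. Section~\ref{sec:min} proves the lower bounds on the IUT, and Section~\ref{sec:tight} shows in what sense they cannot be improved. In Section~\ref{sec:ex} we give an example in which an optimizer and a bisection scheme produce the worst-case rate.

\section{Preliminaries}\label{sec:pre}

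As in \cite{fk21}, the plant is
\begin{equation}\label{eq:plant}
\dot x(t)=f(t,x(t),u(t))+v(t),\qquad y(t)=x(t)+\theta(t),
\end{equation}
with $x(t)\in\R^n$, a measurable disturbance satisfying $\nrm{v(t)}\leq\hat v$, and noise satisfying $\nrm{\theta(t)}\leq\hat\theta$. The input takes values in a closed box $\mathcal U$ with nonempty interior, possibly the whole space. Throughout, $f$ is continuous and there are $L_x,L_f>0$ such that
\begin{equation}\label{eq:standing}
\nrm{f(t,x,u)-f(t,x',u)}\leq L_x\nrm{x-x'},\qquad \nrm{f(t,x,u)}\leq L_f
\end{equation}
for all $t,x,x'$ and $u\in\mathcal U$. All constants refer to the norm used for triggering. This is a weighted $p$-norm in \cite{fk21}, and we scale the states so that the weights equal one.

\subsection{Direct Collocation \& Mesh Refinement}

Let the latest update occur at time $0$. The controller transcribes an optimal control problem on $[0,\Top]$ into a nonlinear program (NLP), and obtains a state prediction $\tilde x$ and an input $u$. A \emph{mesh} is any partition of $[0,\Top]$ into finitely many segments. On a segment $T=[a,a+h]$ we use the local time $\xi=(t-a)/h$. Values at the ends of $T$ are limits from within $T$.

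Each segment carries $s$ distinct nodes $c_1,\dots,c_s\in[0,1]$, with Lagrange basis $\ell_1,\dots,\ell_s$ and interpolation operator $I$. Write
\[
g(t):=f(t,\tilde x(t),u(t)),\qquad \varepsilon(t):=\dot{\tilde x}(t)-g(t).
\]

\begin{definition}[Accepted prediction]
A pair $(\tilde x,u)$ is \emph{accepted} for the tolerances $\hat\eta_1,\dots,\hat\eta_n>0$ if $\tilde x$ is continuous, $\tilde x(0)=y(0)$, and on every segment $T$:
\begin{enumerate}
\item $\tilde x$ is a polynomial of degree at most $s$, and $u$ is a polynomial with values in $\mathcal U$;
\item the residual $\varepsilon$ vanishes at the nodes, so that $\dot{\tilde x}=Ig$;
\item $\int_T|\varepsilon_i|\dd t\leq\hat\eta_i$ for $i=1,\dots,n$.
\end{enumerate}
\end{definition}

Refinement on the relative local error, with tolerances $\hat\epsilon_i$ and scaling weights at most $\hat w_i$, is included by taking $\hat\eta_i=(\hat w_i+1)\hat\epsilon_i$. We set $\eta:=\nrm{\hat\eta}$. Estimating each component gives
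\begin{equation}\label{eq:cert}
\nrm{\int_T\phi\,\varepsilon\dd t}\leq\eta\qquad\text{for every measurable }\phi:T\to[-1,1].
\end{equation}
As in \cite{fk21}, the cost and constraints of the optimal control problem are arbitrary. Any accepted prediction is optimal for the cost that penalizes deviation from it, so all accepted predictions have to be considered.

Let $E(\phi):=\int_0^1(I\phi-\phi)\dd\xi$ be the quadrature error. The \emph{order} $q$ of the nodes is the least integer with $E(\xi^q)\neq0$. It satisfies $s\leq q\leq2s$, and equals $2s$, $2s-1$ and $2s-2$ for Gauss, Radau and Lobatto nodes, respectively. We call these three families \emph{classical}. They include the Euler, trapezoidal and Hermite--Simpson schemes. Define
\[
\Lambda:=\max_{\xi\in[0,1]}\sum_j|\ell_j(\xi)|,\qquad
\kappa:=\max_{\xi\in[0,1]}\sum_j\Big|\int_0^\xi\ell_j\Big|,
\]
so that $1\leq\kappa\leq\Lambda$. If the nodes vary between segments, $\Lambda$ and $\kappa$ denote the suprema over the node sets in use. The following fact is known in the form of a bound on integration matrices \cite{hager,caklovic}. We include the short argument.

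\begin{lemma}\label{lem:nodes}
Classical nodes satisfy $\sum_j|\int_0^\xi\ell_j|\leq\sqrt\xi$ for every $s$ and all $\xi\in[0,1]$. In particular, $\kappa=1$.
\end{lemma}
\begin{proof}
For suitable signs, $P=\sum_j\pm\ell_j$ satisfies $\sum_j|\int_0^\xi\ell_j|=\int_0^\xi P\leq(\xi\int_0^1P^2)^{1/2}$. Since $P^2=1$ at the nodes, $\int_0^1P^2=1-E(P^2)$. For Gauss and Radau nodes $E(P^2)=0$. For Lobatto nodes, let $b\geq0$ be the coefficient of $\xi^{2s-2}$ in $P^2$ and let $W=\xi(\xi-1)\prod_{0<c_j<1}(\xi-c_j)^2$. Then $P^2-bW$ has degree below $q$, so $E(P^2)=bE(W)=-b\int_0^1W\geq0$.
\end{proof}

\subsection{Event-Triggered Control}

The input $u$ is applied to \eqref{eq:plant} until the prediction error $\delta:=\tilde x-y$ reaches a threshold $\Delta>0$, or the horizon ends. The IUT is thus
\[
\tau^u:=\inf\{t\in(0,\Top]:\nrm{\delta(t)}\geq\Delta\},
\]
with $\tau^u:=\Top$ if the set is empty. We assume that every update returns an accepted prediction.

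Suppose that all segments have length at least $\underline h$, which is $\sigma h$ in the notation of \cite{fk21}. For $\Delta>\eta+2\hat\theta$, the bound of \cite[Theorem~1 and Corollary~1]{fk21} is
\begin{equation}\label{eq:fk}
\tau_{\mathrm{FK}}:=\frac{\Delta-\eta-2\hat\theta}{\eta/\underline h+L_x\Delta+\hat v}.
\end{equation}
The arXiv version, to which we refer, prints the noise term with a plus sign. Its derivation and its positivity condition both give the minus sign.

\subsection{Plant and Input Classes}

The mesh-independent accuracy estimates use the following structure.

\begin{assumption}\label{ass:main}
There are an integer $r\geq1$ and a constant $\gamma>0$ such that, on each segment $T$,
\[
f(t,x,u(t))=F\big(t,(x,z(t))\big)\qquad\forall t\in T,\ x\in\R^n,
\]
where $F$, $z$ and integers $0\leq\mu<d$, all of which may depend on $T$, satisfy:
\begin{enumerate}
\item $z$ is a polynomial of degree at most $d$, with values in a box $\mathcal Z$ with nonempty interior, and $\nrm{\dot z}\leq L_f$ in some norm ($z$ may be absent);
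\item for each $X\in\R^n\times\mathcal Z$, $F(\cdot,X)$ is a polynomial of degree at most $\mu$, bounded by $L_f$ on $T$;
\item in the norm $\nrm{(x,z)}=\max\{\nrm x,\nrm z\}$, the derivative $D_X^{l-1}F(t,\cdot)$ exists and has Lipschitz constant $l!\,L_f\gamma^l$, for $l=1,\dots,r$ and $t\in T$;
\item $(r-1)d+\mu<q$.
\end{enumerate}
\end{assumption}

Let the input have degree at most $m$ on each segment, with jumps allowed at mesh points. There are two main cases.

\emph{Class P (polynomial dependence).} The function $f$ is a polynomial of total degree at most $\nu$ in $u$, and the input slope is not limited. Input-affine plants have $\nu=1$. Take $z=L_ft$, $F(t,(x,z))=f(z/L_f,x,u(t))$, $\mu=\nu m$ and $d=\mu+1$. If $m=0$, the same choice works for any dependence on $u$.

\emph{Class S (slope-limited inputs).} Here $m\geq1$ and $\nrm{\dot u}\leq L_u$ within segments, and $f$ need not be polynomial in $u$. Take $z=(L_ft,L_fu/L_u)$ with the maximum of the two norms, let $F$ be $f$ in these variables, and take $\mu=0$ and $d=m$.

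Condition 4) then reads $r\leq r_*$, where
\begin{equation}\label{eq:rstar}
r_*:=\Big\lfloor\frac{q}{\nu m+1}\Big\rfloor\ \text{ in class P},\qquad
r_*:=\Big\lceil\frac qm\Big\rceil\ \text{ in class S}.
\end{equation}
We say that $f$ has \emph{smoothness} $r$ if its derivatives of orders $0,\dots,r-1$ exist and are uniformly Lipschitz. The variables concerned are $(t,x)$ in class P and $(t,x,u)$ in class S. If $f$ has smoothness $r$ and $1\leq r\leq r_*$, then Assumption~\ref{ass:main} holds with a constant $\gamma$ that is independent of the mesh and of the computed solution.

\section{Minimum IUT}\label{sec:min}

Mesh refinement bounds the integral of $|\varepsilon_i|$, but it is the signed integral that accumulates from one segment to the next. The signed integral is the quadrature error of $g$. We cannot estimate it by assuming bounded time derivatives of $g$, because the optimizer may choose an input whose $k$th derivative is of size $h^{-k}$. Instead we expand $g$ in powers of $h$ and keep track of the polynomial degree of each term.

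Let $C_k=\frac1{k+1}\binom{2k}{k}$ be the Catalan numbers. Their generating function satisfies $C(w)=1/(1-wC(w))$, so for $k\geq1$
\begin{equation}\label{eq:catalan}
C_k=\sum_{l=1}^k\ \sum_{k_1+\dots+k_l=k}C_{k_1-1}\cdots C_{k_l-1}.
\end{equation}
Here and below the indices $k_1,\dots,k_l$ are positive integers.

\begin{lemma}[Polynomial approximation]\label{lem:poly}
Let an accepted prediction satisfy Assumption~\ref{ass:main}. On each segment $T$, whatever its length $h$, there is a polynomial $G$ of degree at most $(r-1)d+\mu$ with
\[
\sup_T\nrm{g-G}\leq C_rL_f(\kappa\gamma L_fh)^r.
\]
\end{lemma}

\begin{proof}
In this proof, norms of functions are suprema over $T=[a,a+h]$. Put $\beta:=\kappa\gamma L_fh$ and $(J\phi)(t):=\int_a^tI\phi$. Then $\nrm{J\phi}\leq\kappa h\nrm\phi$. Interpolation never raises the degree of a polynomial, so $J$ raises it by at most one.

Let $X:=(\tilde x,z)$ and $Y:=X-X(a)=(Jg,z-z(a))$, so that $\gamma\nrm Y\leq\beta$. For $l<r$, the $l$-linear map $A_l(t):=D_X^lF(t,X(a))/l!$ is a polynomial in $t$ of degree at most $\mu$, and $\nrm{A_l}\leq L_f\gamma^l$. Taylor's theorem gives
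\begin{equation}\label{eq:taylor}
\Big\|g-\sum_{l=0}^{j-1}A_l[Y,\dots,Y]\Big\|\leq L_f\gamma^j\nrm Y^j\leq L_f\beta^j,\qquad 1\leq j\leq r.
\end{equation}
Set $G_0:=A_0$ and $Y_1:=(JG_0,z-z(a))$, and define recursively, for $1\leq k<r$,
\[
G_k:=\sum_{l=1}^k\ \sum_{k_1+\dots+k_l=k}A_l[Y_{k_1},\dots,Y_{k_l}],\qquad Y_{k+1}:=(JG_k,0).
\]
Write $y_k:=C_{k-1}\beta^k/\gamma$. Induction, using $\mu+1\leq d$ and \eqref{eq:catalan}, shows that
\[
\deg Y_k\leq kd,\qquad \deg G_k\leq kd+\mu,\qquad \nrm{Y_k}\leq y_k,\qquad \nrm{G_k}\leq L_fC_k\beta^k.
\]

We claim that the remainders $\hat Y_j:=Y-\sum_{k=1}^{j-1}Y_k$ and $\hat G_j:=g-\sum_{k=0}^{j-1}G_k$ satisfy
\begin{equation}\label{eq:rem}
\|\hat Y_j\|\leq y_j,\qquad \|\hat G_j\|\leq L_fC_j\beta^j,\qquad 1\leq j\leq r.
\end{equation}
The first bound holds for $\hat Y_1=Y$. Suppose that it holds for $\hat Y_1,\dots,\hat Y_j$. Then, for any $l$-linear map $A$ and $1\leq l\leq i\leq j$, we have at each time
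\begin{equation}\label{eq:multi}
\Big\|A[Y,\dots,Y]-\sum_{k_1+\dots+k_l<i}A[Y_{k_1},\dots,Y_{k_l}]\Big\|
\leq\nrm A\sum_{k_1+\dots+k_l=i}y_{k_1}\cdots y_{k_l}.
\end{equation}
For $l=1$ this is the bound on $\hat Y_i$. For $l>1$, write the first argument as $Y_1+\dots+Y_{i-l}+\hat Y_{i-l+1}$. To each map $A[Y_{k_1},\cdot]$ with $k_1\leq i-l$, apply \eqref{eq:multi} with $l-1$ and $i-k_1$ in place of $l$ and $i$. The remaining term has norm at most $\nrm Ay_{i-l+1}y_1^{l-1}$, which is the one summand on the right not yet used. This proves \eqref{eq:multi} by induction on $l$.

Now apply \eqref{eq:multi} with $i=j$ to $A_1,\dots,A_{j-1}$ in \eqref{eq:taylor}. The Taylor remainder supplies the term $l=j$ of \eqref{eq:catalan}, and we obtain $\|\hat G_j\|\leq L_fC_j\beta^j$. If $j<r$, then $\hat Y_{j+1}=(J\hat G_j,0)$ has norm at most $\kappa hL_fC_j\beta^j=y_{j+1}$. This establishes \eqref{eq:rem}, and $G:=G_0+\dots+G_{r-1}$ has the required properties.
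\end{proof}

For $b_0,b_1\geq0$ define
\[
\Theta(b_0,b_1):=\int_{\hat\theta+b_0}^{\Delta-\hat\theta}\frac{\dd w}{L_xw+\hat v+b_1}
=\frac1{L_x}\ln\frac{L_x(\Delta-\hat\theta)+\hat v+b_1}{L_x(\hat\theta+b_0)+\hat v+b_1}.
\]
We write $V:=L_x\hat\theta+\hat v$ and $\tau_0:=\Theta(0,0)$, with $\tau_0=\infty$ if $V=0$. Thus $\tau_0$ is the time at which
\[
B_0(t):=\hat\theta e^{L_xt}+\hat v\,\frac{e^{L_xt}-1}{L_x}
\]
reaches $\Delta-\hat\theta$. We will see that $\min\{\Top,\tau_0\}$ is the worst-case IUT for exact predictions.

\begin{theorem}[Minimum IUT]\label{th:main}
Let \eqref{eq:standing} hold and let $\Delta>2\hat\theta$. Every accepted prediction satisfies $\tau^u\geq\min\{\Top,\tau\}$ for each of the following values of $\tau$ whose conditions are met.
\begin{enumerate}
\item[(i)] On any mesh and for any tolerance,
\[
\tau_1:=\frac{\Delta-2\hat\theta}{(1+\Lambda)L_f+\hat v},
\qquad\text{and, for classical nodes of any degrees,}\qquad
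\tau_1':=\frac1{\Top}\Big(\frac{\Delta-2\hat\theta}{2L_f+\hat v}\Big)^2.
\]
\item[(ii)] If all segments have length at least $\underline h>0$,
\[
\tau_2:=\inf\{t>0:B(t)\geq\Delta-\hat\theta\},\qquad
B(t):=B_0(t)+\eta\sum_{0\leq k<t/\underline h}e^{L_x(t-k\underline h)}.
\]
Moreover, $\tau_2\geq\Theta(\eta,\eta/\underline h)>\tau_{\mathrm{FK}}$ whenever $\Delta>\eta+2\hat\theta$.
\item[(iii)] On any mesh, under Assumption~\ref{ass:main},
\[
\tau_3:=\Theta(\eta,\rho),\qquad
\rho:=\big((1+\kappa)C_r\big)^{\frac1{r+1}}L_f\,(\kappa\gamma\eta)^{\frac r{r+1}}.
\]
\item[(iv)] On any mesh, under Assumption~\ref{ass:main} with $(r-1)d+\mu<s\leq\hat s$ on every segment,
\[
\tau_4:=\Theta(0,\rho'),\qquad
\rho':=\max\{(1+\Lambda)C_r,\,2r^2\hat s^2\}\,L_f\,(\Lambda\gamma\eta)^{\frac r{r+1}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\tilde x(0)=y(0)$,
\[
\nrm{\delta(t)}\leq\nrm{\tilde x(t)-\tilde x(0)}+(L_f+\hat v)t+2\hat\theta.
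\]
The bound $\nrm{\dot{\tilde x}}=\nrm{Ig}\leq\Lambda L_f$ gives $\tau_1$. For classical nodes and $t$ in the segment $[a,a+h]$, Lemma~\ref{lem:nodes} and the Cauchy--Schwarz inequality give
\[
\nrm{\tilde x(t)-\tilde x(0)}\leq L_f\big(a+\sqrt{h(t-a)}\big)\leq L_f\sqrt{(a+h)t}\leq L_f\sqrt{\Top t}.
\]
As $t\leq\sqrt{\Top t}$, this gives $\tau_1'$.

For the remaining parts let $e:=\tilde x-x$ and $R(t):=\int_0^t\varepsilon$. Then $e(0)=\theta(0)$ and $\nrm\delta\leq\nrm e+\hat\theta$. If $\nrm{R(t)}\leq b(t)$ for all $t$, then
\begin{equation}\label{eq:gronwall}
\nrm{e(t)}\leq\hat\theta+\hat vt+b(t)+L_x\int_0^t\nrm{e(t')}\dd t'.
\end{equation}
By Gronwall's inequality, $\nrm e$ is at most the solution of the corresponding integral equation. For $b(t)=b_0+b_1t$ this solution satisfies $\dot w=L_xw+\hat v+b_1$ and $w(0)=\hat\theta+b_0$. No event then occurs before $\Theta(b_0,b_1)$.

(ii) At most $\lceil t/\underline h\rceil$ segments begin before time $t$. By \eqref{eq:cert} we may take $b(t)=\eta\lceil t/\underline h\rceil$, for which the solution of the integral equation is $B$. This gives $\tau_2$. Since $b(t)\leq\eta+\eta t/\underline h$, comparison gives $\tau_2\geq\Theta(\eta,\eta/\underline h)$. In this integral the integrand exceeds $1/(L_x\Delta+\hat v+\eta/\underline h)$ on an open interval of length $\Delta-\eta-2\hat\theta$, so the integral exceeds \eqref{eq:fk}.

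(iii) Consider a segment $T$ of length $h$, and let $G$ be given by Lemma~\ref{lem:poly}. Since $\deg G<q$, we have $\int_T(IG-G)=0$, and so $\int_T\varepsilon=\int_T\big(I(g-G)-(g-G)\big)$. Together with \eqref{eq:cert}, this yields
\[
\frac1h\nrm{\int_T\varepsilon}\leq\min\Big\{\frac\eta h,\ (1+\kappa)C_rL_f(\kappa\gamma L_fh)^r\Big\}.
\]
The minimum is at most the geometric mean of the two terms with weights $r/(r+1)$ and $1/(r+1)$. In this mean $h$ cancels, and its value is $\rho$. The segments completed by time $t$ therefore contribute at most $\rho t$ to $\nrm{R(t)}$. The current segment contributes at most $\eta$ by \eqref{eq:cert}. We may thus take $b(t)=\eta+\rho t$ in \eqref{eq:gronwall}.

(iv) It suffices to prove that $\nrm{\varepsilon(t)}\leq\rho'$ on every segment $T$. Put $\varrho:=L_f(\Lambda\gamma\eta)^{r/(r+1)}$ and $h_0:=\eta/\varrho$, so that $L_f(\Lambda\gamma L_fh_0)^r=\varrho$. Let $h$ be the length of $T$.

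Suppose that $h\leq h_0$. Since $\deg G<s$ we have $IG=G$, and Lemma~\ref{lem:poly} with $\kappa\leq\Lambda$ gives $\nrm{\varepsilon(t)}\leq(1+\Lambda)C_r\varrho$.

Suppose that $h>h_0$. Fix $t\in T$ and an interval $S\subset T$ of length $h_0$ that contains $t$. With $X=(\tilde x,z)$, define
\[
P(t'):=\dot{\tilde x}(t')-\sum_{l=0}^{r-1}\frac1{l!}D_X^lF(t',X(t))\big[X(t')-X(t),\dots,X(t')-X(t)\big].
\]
We have $\mu<s$, and $d<s$ if $r\geq2$, so $P$ is a polynomial of degree below $rs$. Also $P(t)=\varepsilon(t)$. Since $\|\dot X\|\leq\Lambda L_f$, Taylor's theorem gives $\nrm{P-\varepsilon}\leq\varrho$ on $S$. Let $\mathcal L_k$ be the Legendre polynomials shifted to $S$, where $|\mathcal L_k|\leq1$. By orthogonality,
\[
P(t)=\int_SK(t')P(t')\dd t',\qquad K(t'):=\sum_{k=0}^{rs-1}\frac{2k+1}{h_0}\mathcal L_k(t)\mathcal L_k(t'),\qquad |K|\leq\frac{r^2s^2}{h_0}.
\]
Writing $P=\varepsilon+(P-\varepsilon)$ and using \eqref{eq:cert}, we find $\nrm{\varepsilon(t)}\leq r^2s^2(\eta/h_0+\varrho)=2r^2s^2\varrho$.
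\end{proof}

Parts (i) and (ii) assume nothing about the plant beyond \eqref{eq:standing}. Part (i) removes the conditions on the mesh and on the tolerance, but does not improve as $\eta$ decreases. Parts (iii) and (iv) do. If $V>0$, comparing integrands in the definition of $\Theta$ gives
\begin{equation}\label{eq:loss}
\tau_3\geq\tau_0-\frac{\eta+\tau_0\rho}{V}=\tau_0-O\big(\eta^{r/(r+1)}\big),\qquad
\tau_4\geq\frac{V}{V+\rho'}\,\tau_0.
\end{equation}
The second estimate holds for every $\Delta>2\hat\theta$, including thresholds below the tolerance. For classical nodes, $\kappa=1$ and $2C_r\leq4^r$ give $\rho\leq L_f(4\gamma\eta)^{r/(r+1)}$. Hence $\tau_3$ is unaffected by any $hp$-refinement that preserves Assumption~\ref{ass:main}. In the most common settings no constants other than those in \eqref{eq:standing} are needed.

\begin{corollary}\label{cor:lip}
Let $f$ be time-invariant and satisfy \eqref{eq:standing}, let the nodes be classical, and let $\Delta>2\hat\theta$. Suppose that the input is piecewise constant, or that $f$ is affine in $u$ and the input has degree at most $s-1$ on each segment. Then every accepted prediction, on any mesh and with any degrees $s$, satisfies
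\[
\tau^u\geq\min\Big\{\Top,\ \Theta\big(\eta,\sqrt{2L_xL_f\eta}\,\big)\Big\}.
\]
\end{corollary}
\begin{proof}
Take $F(t,x)=f(x,u(t))$ with no $z$, and $r=1$, $\mu=s-1$, $d=s$, $\gamma=L_x/L_f$. Assumption~\ref{ass:main} holds because $s\leq q$. Apply Theorem~\ref{th:main}(iii) with $\kappa=1$.
\end{proof}

\section{Tightness of the bounds}\label{sec:tight}

We now show that $\tau_2$ is exact, that the exponent in $\tau_3$ is optimal, and that some condition on the input dependence is unavoidable. Throughout, the same nodes are used on all segments. We fix a smooth function $\chi:\R\to\R$ with $0\leq\chi'\leq1$, such that $\chi'$ has compact support and $\chi(w)=w$ for $|w|\leq\Delta+1$. For a unit vector $\bar e$ and a time $t^*>0$, we use the signals
\begin{equation}\label{eq:noise}
v(t)=\hat v\bar e,\qquad \theta(t)=\hat\theta\min\{2t/t^*-1,1\}\,\bar e,\qquad x(0)=\tilde x(0)+\hat\theta\bar e.
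\end{equation}
These respect the bounds on $v$ and $\theta$, and give $y(0)=\tilde x(0)$.

\begin{theorem}[Exact worst case]\label{th:exact}
Fix the nodes, a uniform mesh of width $\underline h$, and $L_x$, $\hat v$, $\hat\theta$, $\hat\eta$, $\Delta$. Take the infimum of $\tau^u$ over all accepted predictions, all admissible $v$ and $\theta$, and all plants that satisfy \eqref{eq:standing} for some $L_f$. If $\Delta>2\hat\theta$, it equals $\min\{\Top,\tau_2\}$. If $\Delta\leq2\hat\theta$, it is zero, even for the single plant $f=0$.
\end{theorem}

\begin{proof}
For $f=0$ and constant $\tilde x$, the signals \eqref{eq:noise} give $\nrm{\delta(t^*)}\geq2\hat\theta$, where $t^*$ is arbitrary. This proves the last claim.

Let $\Delta>2\hat\theta$. By Theorem~\ref{th:main}(ii), it suffices to achieve $\tau^u\leq t^*$ for any given $t^*$ with $\tau_2<t^*\leq\Top$. Let $\bar e:=\hat\eta/\eta$, and let $\lambda$ be a linear functional of norm one with $\lambda(\bar e)=1$. Choose $0<\zeta<\min\{\underline h,t^*-\tau_2\}$ so small that no interval $(k\underline h,k\underline h+\zeta)$ contains a node. Let $\varphi\geq0$ be smooth, supported in these intervals, and of unit integral over each. The plant
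\[
f(t,x,u):=\big(L_x\chi(\lambda(x))+\eta\varphi(t)\big)\bar e
\]
is bounded and has Lipschitz constant $L_x$. The prediction $\tilde x\equiv0$ has residual $-\varphi\hat\eta$, so it is accepted.

Under \eqref{eq:noise} we have $x=w\bar e$, where $w(0)=\hat\theta$ and $\dot w=L_x\chi(w)+\eta\varphi+\hat v\geq0$. Suppose that $w(t^*)<\Delta-\hat\theta$. The equation is then linear on $[0,t^*]$. Each pulse with $k\underline h<t^*-\zeta$ contributes at least $\eta e^{L_x(t^*-\zeta-k\underline h)}$ to $w(t^*)$. Hence $w(t^*)\geq B(t^*-\zeta)\geq\Delta-\hat\theta$, because $B$ is nondecreasing and $t^*-\zeta>\tau_2$. This is a contradiction, so $\nrm{\delta(t^*)}=w(t^*)+\hat\theta\geq\Delta$.
\end{proof}

Omitting the pulses, and taking $b=0$ in \eqref{eq:gronwall}, shows that $\min\{\Top,\tau_0\}$ is the worst case for exact predictions. The plants in Theorem~\ref{th:exact} are tailored to the mesh. In the next result a single time-invariant plant serves for all small tolerances.

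\begin{theorem}[Optimal exponent]\label{th:exponent}
Fix any nodes, and either class P with $\nu\geq1$, $m\geq0$, or class S with $m\geq1$, $L_u>0$. Let $1\leq r\leq r_*$. Fix $L_x$, $\hat v$, $\hat\theta$, $\Delta$ with $V>0$, $\Delta>2\hat\theta$ and $\tau_0<\Top$. There are $c>0$ and a time-invariant plant of that class, with two states and satisfying \eqref{eq:standing} in the $1$-norm, such that:
\begin{enumerate}
\item the plant has smoothness $r$, and smoothness of every order if $r=r_*$;
\item for all sufficiently small $\eta$ and $\hat\eta=(\eta/2,\eta/2)$, some accepted prediction of that class on a uniform mesh, with some admissible $v$ and $\theta$, has
\[
\tau^u\leq\tau_0-c\,\eta^{r/(r+1)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All inputs range over $[-1,1]$, and the nominal dynamics are
\[
\dot x_1=\pi(u),\qquad \dot x_2=L_x\chi(x_2)+\alpha\psi(x_1,u).
\]
Consider a uniform mesh of small width $h$, with segments numbered from one. We first choose $\pi$, $\psi$ and the input so that $\tilde x_1$ solves its equation exactly and
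\begin{equation}\label{eq:pattern}
\psi(\tilde x_1,u)=\begin{cases}h^r\phi(\xi)&\text{on odd segments},\\0&\text{on even segments},\end{cases}
\qquad E(\phi)\neq0,
\end{equation}
where $\pi$, $\psi$ and $\phi$ do not depend on $h$.

\emph{Case $r<r_*$.} Take $\pi=u_1$ and $\psi=\max\{\chi(x_1),0\}^ru_2$. Let $u=(1,1)$ on odd segments and $u=(-1,0)$ on even segments, and let $\tilde x_1(0)=-bh$ with $0<b<1$. Then $\phi=\max\{\xi-b,0\}^r$, whose integral is $(1-b)^{r+1}/(r+1)$. For $b$ close to one, its quadrature value is a constant, possibly zero, times $(1-b)^r$. We can therefore fix $b$ with $E(\phi)\neq0$. The plant is input-affine and the input is piecewise constant, so both classes are covered.

\emph{Case $r=r_*$, class P.} Take $\pi=u_1\cdots u_\nu$, $\pi'=u_{\nu+1}\cdots u_{2\nu}$ and $\psi=\chi(x_1)^r\pi'$. Put $\mu=\nu m$, $i=\min\{s,\mu+1\}$ and $j=q-ri$. We check that $0\leq j\leq\mu$. If $\mu<s$, then $j$ is the remainder of $q$ on division by $\mu+1$. If $\mu\geq s$, then $q\leq2s$ forces $r=1$, and $0\leq j=q-s\leq s$. Every monomial of degree at most $\mu$ is a product of $\nu$ monomials of degree at most $m$. We can thus arrange that $(\pi,\pi')=(\xi^{i-1},\xi^j)$ on odd segments and $(\pi,\pi')=(-\xi^{i-1},0)$ on even segments. With $\tilde x_1(0)=0$, the solution is $h\xi^i/i$ on odd segments and $h(1-\xi^i)/i$ on even segments. It has degree $i\leq s$, and $\phi=i^{-r}\xi^q$.

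\emph{Case $r=r_*$, class S.} Take $\pi=0$, $\tilde x_1=0$ and $\psi=u_1^{r-1}u_2$. The integer $j=q-(r-1)m$ lies in $[1,m]$. Let $u=bh(\xi^m,\xi^j)$ on odd segments and $u=0$ on even segments, with $b>0$ small enough for the slope limit. Then $\phi=b^r\xi^q$.

In each case choose $\alpha$ so that $c_0:=-\alpha E(\phi)/2>0$ and $\alpha\psi$ has Lipschitz constant at most $L_x$ in $x_1$. The plant then satisfies \eqref{eq:standing} in the $1$-norm and has the stated smoothness.

We next construct $\tilde x_2$, starting from $\tilde x_2(0)=0$. Let $\omega:=\alpha\psi(\tilde x_1,u)=O(h^r)$. Here and below, constants are independent of $h$ and of $t\in[0,\Top]$. For $\kappa hL_x<1$, the equation $\tilde x_2=\tilde x_2(a)+J(L_x\tilde x_2+\omega)$ has a solution on each segment $T=[a,a+h]$ by contraction, and
\[
\sup_T|\tilde x_2|\leq\frac{|\tilde x_2(a)|+\kappa h\sup|\omega|}{1-\kappa hL_x}.
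\]
Iterating over the $\Top/h$ segments gives $\tilde x_2=O(h^r)$, and then $\dot{\tilde x}_2=I(L_x\tilde x_2+\omega)=O(h^r)$. For small $h$ we have $\chi(\tilde x_2)=\tilde x_2$, so the collocation equations hold. Since $I$ reproduces constants, $I\tilde x_2-\tilde x_2=O(h^{r+1})$. Hence $\varepsilon_1=0$ and $\varepsilon_2=I\omega-\omega+O(h^{r+1})$. By \eqref{eq:pattern}, there is $c_1>0$ with
\begin{equation}\label{eq:drift}
\int_T|\varepsilon_2|\leq c_1h^{r+1}\quad\text{for all }T,\qquad \int_0^t\varepsilon_2=-c_0h^rt+O(h^{r+1}).
\end{equation}

Apply \eqref{eq:noise} with $\bar e=(0,1)$ and $t^*:=\tau_0-c_2h^r$, where $c_2:=c_0\tau_0/(4L_x\Delta+4\hat v)$. Then $x_1=\tilde x_1$. As long as $|x_2|\leq\Delta+1$, the difference $w:=x_2-\tilde x_2$ satisfies $\dot w=L_xw+\hat v-\varepsilon_2$ with $w(0)=\hat\theta$. Variation of constants, integration by parts and \eqref{eq:drift} give
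\[
w(t)=B_0(t)+c_0h^r\,\frac{e^{L_xt}-1}{L_x}+O(h^{r+1}).
\]
Since $0\leq B_0\leq\Delta$ on $[0,\tau_0]$, this formula is valid on that whole interval for small $h$. There we also have $\dot B_0\leq L_x\Delta+\hat v$. For small $h$ we have $t^*\geq\tau_0/2$, and so
\[
w(t^*)\geq\Delta-\hat\theta-\tfrac14c_0\tau_0h^r+\tfrac12c_0\tau_0h^r-O(h^{r+1})\geq\Delta-\hat\theta.
\]
Thus $\nrm{\delta(t^*)}\geq\Delta$ and $\tau^u\leq\tau_0-c_2h^r$.

Finally, let $h=\Top/N$, where $N$ is the least positive integer with $c_1h^{r+1}\leq\eta/2$. The prediction is accepted by \eqref{eq:drift}, and $h\geq\frac12(\eta/(2c_1))^{1/(r+1)}$ for small $\eta$. The claim follows.
\end{proof}

By \eqref{eq:loss} and Theorem~\ref{th:exponent}, the worst-case loss of IUT has exact order $\eta^{r/(r+1)}$, where $r$ is the smaller of $r_*$ and the smoothness of the plant. Table~\ref{tab:exp} evaluates the exponent for smooth plants. With the usual choice $m=s-1$, raising the degree does not bring the exponent close to one, because the optimizer gains freedom as fast as the quadrature gains order.

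\begin{table}[ht]
\centering
\caption{The optimal exponent $r_*/(r_*+1)$, from \eqref{eq:rstar}.}
\label{tab:exp}
\begin{tabular}{l|c|c|c|c}
Nodes & $q$ & $m=0$ & Input-affine, $m=s-1$ & Slope-limited, $m=s-1$\\
\hline\hline
Trapezoidal & $2$ & $2/3$ & $1/2$ & $2/3$\\
Hermite--Simpson & $4$ & $4/5$ & $1/2$ & $2/3$\\
Radau, $s\geq2$ & $2s-1$ & $(2s-1)/(2s)$ & $1/2$ & $3/4$\\
Gauss, $s\geq3$ & $2s$ & $2s/(2s+1)$ & $2/3$ & $3/4$
\end{tabular}
\end{table}

It remains to consider inputs with no slope limit when the plant is not in class P with $r_*\geq1$. For time-invariant plants, no tolerance is then small enough.

\begin{theorem}[Necessity of polynomial dependence]\label{th:nec}
Let $f$ be time-invariant and satisfy \eqref{eq:standing}, and let $\hat v=\hat\theta=0$. Fix nodes of order $q$, and allow all inputs of degree at most $m$ with values in $\mathcal U$, where $m\geq1$. The following are equivalent.
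\begin{enumerate}
\item[(a)] For every $x$, $f(x,\cdot)$ is a polynomial on $\mathcal U$ of total degree at most $\nu:=\lfloor(q-1)/m\rfloor$.
\item[(b)] For every $\Delta>0$ there are tolerances $\hat\eta_i>0$ such that every accepted prediction, on any mesh and from any initial state, has $\tau^u=\Top$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a), Assumption~\ref{ass:main} holds with $F(t,x)=f(x,u(t))$, $r=1$, $\mu=\nu m<q$, $d=\mu+1$ and $\gamma=L_x/L_f$. Since $V=0$, we have $\tau_3\to\infty$ as $\eta\to0$, which gives (b).

Assume (b). Fix $x_0$ and a polynomial $P:[0,1]\to\mathcal U$ of degree at most $m$. We show that $b:=E(f(x_0,P(\cdot)))$ is zero. Suppose not, and apply $u=P(\xi)$ on every segment of a uniform mesh of width $h$, starting from $x_0$. For $\kappa hL_x<1$ the collocation equations have a solution by contraction. It satisfies $\int_T|\varepsilon_i|\leq(1+\Lambda)L_fh$, so it is accepted for any given tolerances once $h$ is small.

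We have $\nrm{\tilde x(t)-x_0}\leq\Lambda L_ft$ and $\nrm{x(t)-x_0}\leq L_ft$. Replace both states by $x_0$ in $\delta(t)=\int_0^t\big(I[f(\tilde x,u)]-f(x,u)\big)$. At each mesh point $t$ this gives
\[
\nrm{\delta(t)-tb}\leq Dt^2,\qquad D:=(1+\Lambda^2)L_xL_f.
\]
Let $t_1:=\min\{\Top/2,\nrm b/(2D)\}$. For $h\leq t_1/2$ there is a mesh point in $[t_1/2,t_1]$, and at that point $\nrm\delta\geq\nrm bt_1/4$. So (b) fails for $\Delta=\nrm bt_1/4$, a contradiction.

Let $\phi$ be a component of $f(x_0,\cdot)$. We have shown that $E(\phi\circ P)=0$ for all $P$ as above. This property is linear in $\phi$ and is preserved by translations of the input, so it passes to mollifications of $\phi$ on smaller boxes. Suppose first that $\phi$ is smooth. Put $k=\nu+1$. Since $km\geq q$, there are integers $0\leq m_i\leq m$ with $m_1+\dots+m_k=q$. For an interior point $u_0$, vectors $p_1,\dots,p_k$ and small scalars $\lambda_i$, take $P=u_0+\sum_i\lambda_i\xi^{m_i}p_i$. Differentiating $E(\phi\circ P)=0$ once in each $\lambda_i$ at zero gives
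\[
D^k\phi(u_0)[p_1,\dots,p_k]\,E(\xi^q)=0.
\]
Hence $D^k\phi=0$, and $\phi$ is a polynomial of degree at most $\nu$. In general, $\phi$ is a locally uniform limit of such polynomials in the interior of $\mathcal U$, and is continuous on $\mathcal U$. This proves (a).
\end{proof}

For trapezoidal collocation with linear inputs, and for Hermite--Simpson collocation with quadratic inputs, condition (a) says precisely that the plant is input-affine. For other smooth plants, a slope limit or a piecewise constant input restores the guarantee.

\section{Example: Trapezoidal collocation with bisection}\label{sec:ex}

The inputs and meshes of Section~\ref{sec:tight} were chosen by hand. The same rate can arise from a fixed optimal control problem and an ordinary refinement rule. Consider
\[
\dot x_1=u,\qquad \dot x_2=x_1u,\qquad u\in[0,1],\qquad x(0)=0,
\]
with $\Top=1$, no disturbance or noise, and the $\infty$-norm. Saturating $x_1$ in the dynamics outside $[-1,1]$ changes nothing on this horizon, and gives $L_x=L_f=1$. We minimize $x_1(1)^2/2-x_2(1)$ by trapezoidal collocation with discontinuous piecewise linear inputs. The true cost is zero for every input, so the optimizer responds only to the transcription error.

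On a segment of length $h$ where $u$ runs from $u^-$ to $u^+$, the trapezoidal rule increases $\tilde x_2-\tilde x_1^2/2$ by $h^2\big((u^+)^2-(u^-)^2\big)/8$. On any mesh, the unique solution of the NLP therefore has $u=\xi$ on each segment. Its residual is
\[
\varepsilon_1=0,\qquad \varepsilon_2=\tfrac h2(\xi-\xi^3)\geq0,\qquad \int_T\varepsilon_2=\frac{h^2}8.
\]
Take $\hat\eta_1=\hat\eta_2=\eta<1/8$. Start from a single segment, and bisect every segment that violates the tolerance. This ends with a uniform mesh satisfying $\sqrt{2\eta}<h\leq\sqrt{8\eta}$. The error $\nrm{\delta(t)}=\int_0^t\varepsilon_2$ is strictly increasing and equals $ht/8$ at mesh points. Its mean slope is thus between $1/8$ and $1/4$ of the value $\rho=\sqrt{2\eta}$ in Corollary~\ref{cor:lip}.

For $\eta=2^{-17}$ and $\Delta=2^{-11}$ we get $h=2^{-7}$, and the true IUT is $0.5$. The bounds are $\tau_{\mathrm{FK}}\approx0.33$, $\tau_2\approx0.40$ and $\tau_3\approx0.12$, so it pays to use the mesh when it is uniform and known in advance. Now halve the final segment 13 more times, as one might to resolve a terminal condition, so that $\underline h=2^{-20}$. The true IUT and $\tau_3$ do not change, whereas $\tau_{\mathrm{FK}}$ falls to about $6\times10^{-5}$.

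\section{Conclusions}

A residual tolerance and a minimum segment length determine a worst-case inter-update time, which we have computed exactly for uniform meshes. The collocation equations contain more information than the tolerance does. For bounded Lipschitz dynamics they give a positive inter-update time on all meshes, for every threshold above twice the noise bound. Under Assumption~\ref{ass:main} they also limit the loss relative to exact predictions to order $\eta^{r/(r+1)}$. This exponent is optimal in classes P and S, although we do not claim that the constants are. In these classes a tolerance can be selected offline and the mesh left to the refinement scheme.

We have assumed that the collocation equations are solved exactly and that every update returns an accepted prediction. Stability and recursive feasibility depend on the optimal control problem and have not been addressed. It would be useful to extend the analysis to inexact NLP solutions and to integrated residual transcriptions.

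\end{document}
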